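# How far a convergence theorem for the method of tangent hyperbolas in Banach space can be extended

Claude

*Autonomous unpublished manuscript*

**Abstract**

A semilocal theorem of Argyros for the method of tangent hyperbolas uses a center-Lipschitz constant $a$ for $F''$, a bound $d$ for the first step, and a bound $c$ for the difference between $F'$ and the operator inverted at each step. It applies only if $ad^2\le 8/9$. We determine how far this restriction can be relaxed when $c$ is small. If $c\le 1/25$ and the bounds hold on a ball of radius $3d/2$, the method converges whenever $ad^2\le \sqrt c\,e^{1/(4c)}/165$. For all sufficiently small $c$, a smooth map of the plane whose iterates enter a 2-cycle shows that only the numerical factor can be improved. Solvability persists much longer. If $F''$ is bounded by $K$, $c\le1/5$, and the ball has radius at least $2d/(1-c)$, the exact threshold for the existence of a zero is $Kd=8c^2e^{(1-5c)/(2c)}$.

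**AMS (MOS) Subject Classification:** 65J15, 47J25, 49M15.

**Key Words and Phrases:** Banach space, Halley's method, center-Lipschitz condition, Newton path, sharp convergence threshold.

## 1. Introduction

Let $E$ be a real Banach space, $D\subseteq E$ an open set, and $F:D\to E$ twice Fréchet-differentiable. To solve

$$F(x)=0,\tag{1}$$

the method of tangent hyperbolas (Halley's method) generates the points

$$x_{n+1}=x_n-A(x_n)^{-1}F(x_n),\qquad A(x)=F'(x)-\tfrac12F''(x)F'(x)^{-1}F(x).\tag{2}$$

We write $U(x,r)$ and $\bar U(x,r)$ for open and closed balls. Throughout, $\bar U(x_0,R)\subseteq D$, the derivative $F'(x)$ is invertible on this ball, and $A_0=A(x_0)$ is invertible.

Argyros [1] studied (2) under the following conditions, imposed for all $x\in\bar U(x_0,R)$:

$$\|A_0^{-1}F(x_0)\|\le d,\qquad \|A_0^{-1}(F'(x)-A(x))\|\le c,\tag{3}$$

$$\|A_0^{-1}F''(x_0)\|\le b,\qquad \|A_0^{-1}(F''(x)-F''(x_0))\|\le a\|x-x_0\|.\tag{4}$$

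We also consider the simpler alternative to (4),

$$\|A_0^{-1}F''(x)\|\le K.\tag{5}$$

The constants $c,d,K$ are taken to be positive.

The criterion of [1] asks that

$$p(t)=\tfrac16at^3+\tfrac12bt^2-(1-c)t+d$$

have a positive zero. However small $c$ is, this forces $bd\le1/2$ and $ad^2\le8/9$. The same cubic, with $c=0$, governs the classical theory for Lipschitz $F''$; see [7], [10] and [8, Theorem 5]. Criteria of Kantorovich type under weaker assumptions appear in [2] and [4].

Closer to the second inequality in (3) is the work of Gutiérrez, Hernández and Salanova [5]. They use the degree of logarithmic convexity $F'(x)^{-1}F''(x)F'(x)^{-1}F(x)$ to obtain convergence of Newton's method where Kantorovich's hypothesis fails. See also [6] for Halley's method. That quantity contains the factor $F'(x)^{-1}$ where (3) has $A_0^{-1}$. So (3) does not directly control it, and the problem is to find out how soon $F'$ can degenerate.

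In [1] the constant $c$ is treated as a loss. We show that a small $c$ is an exponentially large gain, and we measure the gain. Put

$$\Theta(c)=\sqrt c\;e^{1/(4c)},\qquad \Phi(c)=8c^2e^{(1-5c)/(2c)}.\tag{6}$$

- For $c\le1/25$ and $R\ge3d/2$, the method converges if $Kd\le\Theta(c)/30$, or if $ad^2\le\Theta(c)/165$ with $b$ arbitrary (Theorem 3).
- For all sufficiently small $c$, both conditions are optimal up to an absolute factor, already in the Euclidean plane (Theorem 5).
- For $c\le1/5$ and $R\ge2d/(1-c)$, equation (1) is solvable if $Kd\le\Phi(c)$, and $\Phi(c)$ cannot be increased (Theorems 2 and 4).

Thus, up to a power of $c$, the convergence threshold is the square root of the solvability threshold. We know of no earlier result in which (3) yields an admissible range of $Kd$ or $ad^2$ that is unbounded as $c\to0$.

Two tools are borrowed. One is the classical Newton path [3], [9]. The other is the use of the degree of logarithmic convexity as the derivative of the Newton map, as in [5].

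## 2. Convergence Analysis

We first recall the convergence assertion that we extend. It is not used in our proofs.

**Theorem 1** ([1, Theorem 2]). *Assume (3) and (4) with $c<1$, and let $p$ have positive zeros $r_1\le r_2\le R$. Assume that a continuous increasing function $f\le p'$ on $[0,r_1]$ satisfies*

$$\|A_0^{-1}(A(x)-A_0)\|\le1+f(\|x-x_0\|)<1\qquad(x\in\bar U(x_0,r_1)).$$

*Then the iterates (2) converge to a solution of (1) in $\bar U(x_0,r_1)$.*

**Example 1.** Let $E=\mathbf R$, $x_0=10^9$ and $F(x)=x+\frac1{100}x\log(1+x^2)$. Here $1.42<A_0<1.43$ and $0.99\cdot10^9<F(x_0)/A_0<10^9$. We have $F''(1)=0.02$, whereas $F''(x_0)<10^{-10}$. On any ball about $x_0$ that contains the solution $0$, we therefore have $Kd>10^7$ and $ad^2>10^7$. Theorem 1 does not apply. We come back to this function in Remark 1.

Replacing $F$ by $A_0^{-1}F$ does not change the iterates, so in the proofs we assume $A_0=I$. Set

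$$\varepsilon=2c,\qquad N(x)=-F'(x)^{-1}F(x).$$

Condition (3) gives $\|F'(x_0)-I\|\le c$. Together with differentiation of $F'N=-F$, it also gives

$$\|F''(x)N(x)\|\le\varepsilon,\qquad I+N'(x)=-F'(x)^{-1}F''(x)N(x).\tag{7}$$

A *Newton path* is a curve $z(s)$ in $U(x_0,R)$, with $s>0$, such that $z'=F'(z)^{-1}y$ and $F(z(s))=sy$ for a fixed $y\in E$. On such a path $sz'=-N(z)$. Hence (5) and (7) imply

$$\Big\|\frac{d}{ds}F'(z(s))\Big\|\le\min\Big\{\frac\varepsilon s,\;K\|z'(s)\|\Big\}.\tag{8}$$

Let $c\le1/5$ and $2\varepsilon\le m\le1-c$. Define

$$\ell=\sqrt{m(m-2\varepsilon)},\qquad s_1=e^{-(1-c-m)/\varepsilon},$$

$$\sigma(s)=\begin{cases}1-c+\varepsilon\log s,& s_1\le s\le1,\\[2pt] \sqrt{\ell^2+2\varepsilon m\,s/s_1},&0\le s\le s_1.\end{cases}\tag{9}$$

This function is continuous and increasing, with $\sigma(0)=\ell$ and $\sigma(s_1)=m$. On both intervals, $s\sigma'\le\min\{\varepsilon,\sigma/2\}$. Therefore

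$$\sigma(s)\ge\max\{\ell,\;1-c+\varepsilon\log s,\;(1-c)\sqrt s\,\}.\tag{10}$$

**Lemma 1.** *Assume (3), (5), $R\ge d\int_0^1ds/\sigma(s)$, and*

$$Kd\le\varepsilon m\,e^{(1-c-m)/\varepsilon}.\tag{11}$$

*Then the Newton path with $y=F(x_0)$ and $z(1)=x_0$ exists on $(0,1]$. It tends to a solution $x^*\in\bar U(x_0,R)$ of (1) as $s\to0$, and*

$$\|F'(z(s))-I\|\le1-\sigma(s).\tag{12}$$

*Proof.* The field $F'(z)^{-1}y$ is locally Lipschitz. Let $(s_0,1]$, with $s_0\ge0$, be the maximal interval on which the path exists in $U(x_0,R)$. For $s\ge s_1$, estimate (12) follows from the first bound in (8).

For $s<s_1$ put $w(s)=m-K\int_s^{s_1}\|z'\|$, so that $\|F'(z(s))-I\|\le1-w(s)$. While $w>0$, the Banach lemma gives $\|z'\|\le d/w$. By (11),

$$(w^2)'\le2Kd\le2\varepsilon m/s_1=(\sigma^2)'.$$

Since $w(s_1)=\sigma(s_1)$, we get $w\ge\sigma>0$ for as long as $w$ is positive. By continuity this holds for all $s\in(s_0,s_1]$, which proves (12).

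It follows that $\|z'\|\le d/\sigma$, so $z$ has a limit at $s_0$. If $s_0>0$, this limit lies in the open ball and the path can be continued, a contradiction. Hence $s_0=0$, and the limit is a zero because $F(z(s))=sy$. ∎

The next lemma shows that the constant $b$ is superfluous for small $c$.

**Lemma 2.** *Assume (3) and (4) with $c\le1/25$ and $R\ge d$. Then*

$$d\,\|A_0^{-1}F''(x_0)\|\le\max\{1,4ad^2\}.$$

*Proof.* Put $B=F''(x_0)$ and $\beta=\|B\|$, and suppose that $\beta d>\max\{1,4ad^2\}$. Then $t=1/(2\beta)$ satisfies $t<d/2$ and $at<1/(8d)$. On $\bar U(x_0,t)$ we have

$$\|F'(x)-I\|\le c+\beta t+\tfrac12at^2\le\tfrac35 .$$

By (7), $\|I+N'(x)\|\le\frac52\varepsilon\le\frac15$ on this ball.

Let $\|h\|=t$. Then

$$\|N(x_0+h)-N(x_0)+h\|\le t/5,\qquad \|N(x_0+h)\|\le\frac d{1-c}+\frac{6t}5\le1.65\,d.$$

Using (4) and (7), we obtain

$$\|Bh\|\le\|BN(x_0)\|+\|BN(x_0+h)\|+\frac{\beta t}5\le\varepsilon+\Big(\varepsilon+\frac{1.65}8\Big)+\frac1{10}<0.47 .$$

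But the supremum of the left side over $\|h\|=t$ is $\beta t=1/2$. ∎

**Theorem 2.** *Assume (3) and $R\ge2d/(1-c)$. Equation (1) has a solution in $\bar U(x_0,R)$ in each of the following cases:*

- (a) *$c\le1/5$, and (5) holds with $Kd\le\Phi(c)$;*
- (b) *$c\le1/25$, and (4) holds with $ad^2\le\Phi(c)/7$.*

*Proof.* In case (a), use Lemma 1 with $m=2\varepsilon$. The right side of (11) is then $\Phi(c)$, and (10) gives $\int_0^1ds/\sigma\le2/(1-c)$.

In case (b), take $R=2d/(1-c)\le2.1d$. By Lemma 2, condition (5) holds with

$$Kd\le\max\{1,4ad^2\}+2.1\,ad^2\le\max\{1.6,\;6.1\,ad^2\}.$$

Since $\Phi(c)\ge\Phi(1/25)>200$, case (a) applies. ∎

The iterates need not stay on the path of Lemma 1. To prove convergence we must control $F'$ on a whole ball about $x^*$. We do so by following Newton paths outwards from $x^*$.

**Theorem 3.** *Assume (3) with $c\le1/25$ and $R\ge3d/2$. Assume also one of the following:*

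- (a) *condition (5) holds and $Kd\le\Theta(c)/30$;*
- (b) *condition (4) holds and $ad^2\le\Theta(c)/165$.*

*Then the iterates (2) are well defined, lie in $U(x_0,3d/2)$, and converge to a solution $x^*$ of (1). With $r=4.2\,cd$, this solution is the only one in $\bar U(x^*,r)$, and for $n\ge1$*

$$\|x_n-x^*\|\le\Big(\frac34\Big)^{n-1}r,\qquad \|x_{n+1}-x^*\|\le\frac K{2c}\|x_n-x^*\|^2.\tag{13}$$

*In case (b), $K$ stands for $\Theta(c)/(30d)$.*

*Proof.* We may take $R=3d/2$. Write $\Theta=\Theta(c)$, and note that $\Theta\ge\Theta(1/25)>103$. In case (b), Lemma 2 shows that (5) holds with a constant $K$ such that

$$Kd\le\max\{1,4ad^2\}+\tfrac32ad^2\le\max\{\tfrac{11}8,\tfrac{11}2ad^2\}\le\Theta/30.$$

So it suffices to treat case (a).

*Step 1: the parameters.* Choose

$$m=\tfrac12+2c+c\log(36c),\qquad m'=m-2\varepsilon .$$

Then $\ell^2=mm'$ and $e^{m/\varepsilon}=6e\,\Theta$. The inequality $c\log(\gamma c)\ge-1/(e\gamma)$, valid for $\gamma>0$, gives

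$$0.498\le m\le0.6,\qquad m'\ge0.424,\qquad\ell\ge0.45 .$$

Also $m'/m=1-4c/m\ge0.67$. Consequently

$$\varepsilon m\,e^{(1-c-m)/\varepsilon}=\tfrac13me^{-3/2}\,\Theta>\Theta/30,$$

which is (11), and

$$\sqrt{m'/m}\;e^{(m'-5c)/\varepsilon}=6e^{-7/2}\sqrt{m'/m}\;\Theta>0.148\,\Theta>4.2\,Kd.\tag{14}$$

*Step 2: the first iterate.* By (10), $1-\sigma(s)\le c(1-2\log s)$ and $\sigma\ge\ell$. Since $1/\sigma-1=(1-\sigma)+(1-\sigma)^2/\sigma$, we have

$$\int_0^1\Big(\frac1\sigma-1\Big)ds\le3c+\frac{13c^2}{\ell}\le4.2\,c .$$

So Lemma 1 applies. It gives a zero $x^*$ with $\|x^*-x_0\|\le d+r$. The operator $L=F'(x^*)$ satisfies $\|L-I\|\le1-\ell$, and hence $\|L^{-1}\|\le1/\ell$.

As $x_1=x_0-F(x_0)$, we have

$$x_1-x^*=\int_0^1\big(F'(z(s))^{-1}-I\big)F(x_0)\,ds .$$

By (12), $\|x_1-x^*\|\le r$. Moreover $d+2r<3d/2$, so $\bar U(x^*,r)\subset U(x_0,R)$.

*Step 3: the derivative near $x^*$.* Let $\varrho$ be the largest number in $(0,r]$ such that

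$$\|F'(x)-L\|\le\ell-5c\qquad(x\in\bar U(x^*,\varrho)).\tag{15}$$

We prove that $\varrho=r$. On this ball,

$$\|F'(x)-I\|\le1-5c,\qquad\|F'(x)^{-1}\|\le\frac1{5c},\qquad\|L^{-1}F'(x)\|\le2 .$$

By (7), $\|I+N'(x)\|\le2/5$ there, and so

$$\|x+N(x)-x^*\|\le\tfrac25\|x-x^*\|.\tag{16}$$

Fix $x\in U(x^*,\varrho)$ and put $y=F(x)$. Then $\|L^{-1}y\|\le2r$. Consider the solution of $d\zeta/d\tau=N(\zeta)$ with $\zeta(0)=x$. By (16), variation of constants and Gronwall's inequality,

$$\|\zeta(\tau)-x^*\|\le e^{-3\tau/5}\|x-x^*\|.$$

This solution therefore stays in the ball and exists for all $\tau\ge0$. With $s=e^{-\tau}$ it becomes a Newton path $z$ such that $z(0+)=x^*$ and $z(1)=x$.

Put $V(s)=K\int_0^s\|z'\|$, so that $\|F'(z(s))-L\|\le V(s)$. While $V<\ell$,

$$\|z'\|\le\|F'(z)^{-1}L\|\,\|L^{-1}y\|\le\frac{2r\ell}{\ell-V},\qquad\text{whence}\qquad(\ell-V(s))^2\ge\ell^2-4Kr\ell s .$$

Let $s_2=\varepsilon m'/(2Kr\ell)$. Since $\ell^2-2\varepsilon m'=m'^2$, we obtain $V(s)\le\ell-m'$ for $s\le\min\{1,s_2\}$. On the rest of the path we use the first bound in (8). This yields

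$$\|F'(x)-L\|\le\ell-m'+\varepsilon\max\{0,\log(1/s_2)\}.$$

Now $1/s_2=4.2\,Kd\sqrt{m/m'}$ and $m'>5c$. By (14), the right side is a constant that is independent of $x$ and strictly smaller than $\ell-5c$. If $\varrho<r$, the Lipschitz continuity of $F'$ would extend (15) to a larger ball. Hence $\varrho=r$.

*Step 4: the iteration.* Let $x\in\bar U(x^*,r)$. By (3) and (15), $\|A(x)-I\|\le1-4c$, so $\|A(x)^{-1}\|\le1/(4c)$. The next iterate is

$$x_+=x+N(x)-A(x)^{-1}\big(A(x)-F'(x)\big)N(x).$$

By (16), $\|N(x)\|\le\frac75\|x-x^*\|$. Therefore

$$\|x_+-x^*\|\le\big(\tfrac25+\tfrac14\cdot\tfrac75\big)\|x-x^*\|=\tfrac34\|x-x^*\| .$$

Condition (5) also gives

$$\|x+N(x)-x^*\|\le\frac K{10c}\|x-x^*\|^2,\qquad\|A(x)-F'(x)\|\le\frac K2\|N(x)\|.$$

Hence $\|x_+-x^*\|\le(\frac1{10}+\frac{49}{200})\frac Kc\|x-x^*\|^2$. Both estimates in (13) follow by induction from Step 2. Uniqueness follows from (16), because $N$ vanishes at every zero of $F$. ∎

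**Remark 1.** In Example 1 we have, on all of $\mathbf R$,

$$|N(x)|\le|x|,\qquad|xF''(x)|\le0.0225,\qquad|F''(x)|\le0.03 .$$

So (3) and (5) hold with $c=0.01$, $d=10^9$ and $K=0.022$. Since $\Theta(0.01)/30>2\cdot10^8>Kd$, Theorem 3 gives convergence.

**Remark 2.** For $c\le1/25$, the hypotheses of Theorem 1 imply those of Theorem 3(a). Indeed, $p(r_2)=0\le p'(r_2)$ gives $r_2\ge3d/2$. On $\bar U(x_0,3d/2)$ we can take $K=b+\frac32ad$, and then $Kd\le\frac12+\frac43<\Theta(c)/30$. In this range of $c$, the function $f$ is not needed for convergence.

## 3. Sharpness of the Conditions

Suppose that $F$ is locally invertible, and write $F'(x)=J(y)$, where $y=F(x)$. Let $\mathcal E$ denote differentiation along the radial field, so that $\mathcal EJ(y)=J'(y)y$. The chain rule gives

$$F''(x)F'(x)^{-1}F(x)=\mathcal EJ(y),\qquad A(x)=J(y)-\tfrac12\mathcal EJ(y),\qquad\|F''(x)\|\le\|J'(y)\|\,\|J(y)\|.\tag{17}$$

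When $A_0=I$, the second condition in (3) is therefore $\|\mathcal EJ\|\le\varepsilon$.

**Theorem 4.** *Let $0<c\le1/5$.*

- (a) *For every $\kappa>\Phi(c)$ there is a $C^2$ function on $\mathbf R$, without zeros, that satisfies (3) and (5) on the whole line with $Kd=\kappa$.*
- (b) *There is a $C^2$ function on $\mathbf R$, without zeros, that satisfies (3) and (4) on the whole line with $b=0$ and $ad^2<7\Phi(c)$.*

*Proof.* Let $j_0=1-c$ in case (a) and $j_0=1$ in case (b). Put $K_0=2\varepsilon^2e^{j_0/\varepsilon-2}$, which equals $\Phi(c)$ and $e^{1/2}\Phi(c)$ respectively. Fix $K\in(K_0,eK_0/2)$. We construct a positive $C^1$ function $J$ on $(0,\infty)$ with $|yJ'|\le\varepsilon$ and $|JJ'|\le K$.

Along the curve $J=j_0+\varepsilon\log y$ we have $JJ'=\varepsilon Je^{(j_0-J)/\varepsilon}$. This quantity increases as $J$ decreases from $j_0$ to $\varepsilon$. It equals $K_0$ at $J=2\varepsilon$ and $eK_0/2$ at $J=\varepsilon$. In particular $\varepsilon j_0\le K_0<K$.

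For a small $\delta>0$, define $J$ on $[1-\delta,\infty)$ so that $|yJ'|\le\varepsilon$ and

$$J(1)=j_0,\qquad J'(1)=2(j_0-1),\qquad J'(1-\delta)=\frac\varepsilon{1-\delta},\qquad J'=0\ \text{ on }[1+\delta,\infty).$$

In case (b), take $J=1$ on $[1,\infty)$. For small $\delta$ we have $|JJ'|<K$ on $[1-\delta,\infty)$.

Continue to the left with $J'=\varepsilon/y$, up to the first point $y_1$ at which $JJ'=K$. For small $\delta$ this point exists, and $j=J(y_1)$ lies in $(\varepsilon,2\varepsilon)$. Put

$$y_2=y_1\Big(1-\frac j{2\varepsilon}\Big)\in(0,y_1/2),$$

and set $J=\sqrt{2K(y-y_2)}$ on $[2y_2,y_1]$. On this interval $JJ'=K$, and $yJ'$ increases to the value $\varepsilon$. At $2y_2$ we have $J'=J/y$. So we can finish by letting $J$ be proportional to $y$ on $(0,2y_2]$. The resulting function is $C^1$ and obeys both bounds.

The solution of $F'=J(F)$, $F(0)=1$, exists on all of $\mathbf R$ and is positive. It satisfies $|F''|\le K$ and $|F'-A|\le c$.

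In case (a), take $x_0=0$. Then $A_0=J(1)-J'(1)/2=1$ and $d=1$. Choose $K\le\kappa$; condition (5) then also holds with the constant $\kappa$.

In case (b), take $x_0=1$. Then $F(x)=x+1$ for $|x-x_0|\le1$, so we may take $d=2$, $b=0$ and $a=K$. As $4e^{1/2}<7$, a choice of $K$ close to $K_0$ gives $ad^2<7\Phi(c)$. ∎

We now show that Theorem 3 has the right order. In the example the solution exists, and the iteration is defined at every point.

**Theorem 5.** *There are absolute constants $c_0,C_0>0$ with the following property. For each $c\in(0,c_0]$ there exist a $C^\infty$ map $F$ of the Euclidean plane, with exactly one zero, and a point $x_0$, such that:*

- (i) *$A_0=I$, and (3), (4), (5) hold on the whole plane with $b=0$, $Kd\le C_0\Theta(c)$ and $ad^2\le C_0\Theta(c)$;*
- (ii) *$\|A(x)-I\|<1$ for every $x$;*
- (iii) *from every starting point in $U(x_0,d/3)$, iteration (2) produces the same sequence $x_1,x_2,x_1,x_2,\dots$, where $x_1\ne x_2$.*

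*Proof.* The derivative will fall from $I$ at $x_0$ to about $\frac12I$ at the zero. One of its eigenvalues then falls almost to $0$ along the ray on which the first iterate lands. Two local perturbations close the cycle.

The letter $C$ denotes absolute constants that do not depend on the number $M\ge5$ used below. We fix $M$, as a large absolute constant, in Step 2. After that, $\varepsilon=2c$ is taken sufficiently small. Put

$$\lambda=\tfrac12-\tfrac\varepsilon2\log\tfrac1\varepsilon\in[\tfrac14,\tfrac12],\qquad k=\varepsilon^5,\qquad S=\sqrt2\,\Theta(c),\qquad T=40MS/\varepsilon .$$

Then $e^{\lambda/\varepsilon}=S$ and $e^{(1-\lambda)/\varepsilon}=S/\varepsilon$.

We use two elementary facts. First, by mollifying a linear ramp, one can join two constants that differ by $\Delta$ with a monotone smooth function on an interval of length $\Delta/\varepsilon+1$. Its first and second derivatives are bounded by $\varepsilon$ and $C\varepsilon$. We apply this in logarithmic variables. Second,

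$$A=\begin{pmatrix}\lambda&0\\A_{21}&A_{22}\end{pmatrix},\quad0<A_{22}\le\tfrac34,\quad A_{21}^2\le\tfrac14A_{22}\quad\Longrightarrow\quad\|I-A\|<1.\tag{18}$$

Indeed, $A+A^{\mathsf T}-A^{\mathsf T}A$ has diagonal entries $2\lambda-\lambda^2-A_{21}^2\ge\frac14$ and $A_{22}(2-A_{22})>A_{22}$. Its off-diagonal entry is $A_{21}(1-A_{22})$. So it is positive definite.

*Step 1: a product map whose first step overshoots.* Choose a smooth function $\varphi$ on $\mathbf R$, with $|y\varphi'(y)|\le\varepsilon$, such that:

- $\varphi=\lambda$ for $y\le1$;
- $\varphi$ increases to $1+\varepsilon$ on $[1,T_1]$, where $T_1=e^2S/\varepsilon\le T/20$;
- $\varphi=1+\varepsilon$ on $[T_1,T]$;
- $\varphi$ decreases to $1$ on $[T,8T]$ and equals $1$ afterwards.

Let $f$ be the inverse of the function $y\mapsto\int_0^yd\tau/\varphi(\tau)$. Then $f(t)=\lambda t$ for $t\le0$. Where $f(t)\ge8T$ we have $f(t)=t-\zeta$, with

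$$\zeta=\int_0^{8T}\Big(\frac1\varphi-1\Big)dy\le4\varepsilon T_1-\frac{\varepsilon(T-T_1)}{1+\varepsilon}\le-\frac{\varepsilon T}2 .$$

Here we used $1/\varphi(y)-1\le4\varepsilon\log(T_1/y)$ on $(0,T_1]$.

Define $P(x^1,x^2)=(f(x^1),f(x^2))$. By (17), this diffeomorphism satisfies everywhere the three bounds

$$\|F'(x)-A(x)\|\le c,\qquad\|F''(x)\|\le C\varepsilon,\qquad\|A(x)-I\|<1,\tag{19}$$

with $P$ in place of $F$. Each later modification will preserve (19) and the invertibility of the derivative.

Set

$$x_0=(16T+\zeta,\,16T+\zeta),\qquad x_1=(\zeta,\zeta),\qquad d=16\sqrt2\,T.$$

The ball $U(x_0,8T)$ lies in the positive quadrant, and $P(x)=x-x_1$ on it. On the negative quadrant $Q$ we have $P(x)=\lambda x$.

*Step 2: a nearly singular strip.* In Steps 2 and 3 we use the orthonormal basis $-(1,1)/\sqrt2$, $(1,-1)/\sqrt2$. We write $x=(\xi,\eta)$ in the domain and $y=(u,v)$ in the range. Then $Q=\{\xi\ge|\eta|\}$ and $x_1=(w,0)$, where $w=\sqrt2|\zeta|\ge\varepsilon T/\sqrt2$.

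Let a dot denote $t\,d/dt$, and put $M'=eMS$. Choose a smooth nonincreasing function $h$ on $(0,\infty)$ such that

$$h=\lambda\ \text{ on }(0,M],\qquad h=k\ \text{ on }[M',\infty),\qquad-\varepsilon\le\dot h\le0,\qquad|\ddot h|\le C\varepsilon .$$

The function $g=1/h-1/\lambda$ vanishes for $t\le M$, and

$$|g|+|\dot g|+|\ddot g|\le C\varepsilon\sqrt t.\tag{20}$$

Where $h\ge\lambda/2$, this follows from $\lambda-h\le\varepsilon\log t$ for $t\ge M$. Where $h<\lambda/2$, we have $t\ge e^{1/(8\varepsilon)}$, and the left side is at most $Ck^{-3}\le\varepsilon\sqrt t$.

For $u>0$ put

$$\rho(v)=\sqrt{1+v^2},\qquad t=\frac u{\rho(v)},\qquad\nu=\frac{|v|}{\rho(v)},\qquad W(u,v)=\int_0^vg\Big(\frac u{\rho(\tau)}\Big)d\tau .$$

Note that $W=0$ for $u\le M$. We claim that

$$\frac{|W|}u+|W_u|+u|W_{uu}|+|vW_{uv}|\le\frac{C\varepsilon\nu}{\sqrt{\max\{t,M\}}},\qquad|W_{uu}|+|W_{uv}|\le C\varepsilon.\tag{21}$$

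Since $\rho(sv)\ge s\rho(v)$ for $0\le s\le1$, we have

$$\int_0^{|v|}\sqrt{u/\rho(\tau)}\,d\tau\le2|v|\sqrt t=\frac{2u\nu}{\sqrt t}.$$

Together with (20), this bounds the first three terms when $t\ge M$. When $t<M<u$, the integrands vanish beyond the point where $u/\rho(\tau)=M$. We apply the same bound at that point, where $\nu$ is smaller. Finally, $W_{uv}=\dot g(t)/u$. The remaining estimates follow from this formula, from (20), and from the fact that $u\ge M$ on the support of $W$.

Let $\chi$ be a fixed smooth function that equals $1$ on $[-\frac14,\frac14]$ and $0$ outside $(-\frac12,\frac12)$. Define

$$G(u,v)=\Big(\frac u\lambda,\;\frac v\lambda+\chi(v/u)\,W(u,v)\Big)\quad(u>0),\qquad G(y)=\frac y\lambda\quad(u\le0).$$

This map is smooth, and it equals $y/\lambda$ outside $\{u\ge M,\ |v|\le u/2\}$. We estimate $J=(G')^{-1}$ in two regions.

*The region $|v|\le u/4$.* Here

$$J=\begin{pmatrix}\lambda&0\\q&j\end{pmatrix},\qquad j=h(t),\qquad q=-\lambda jW_u .$$

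With $\mathcal E=u\partial_u+v\partial_v$ we have

$$\mathcal Ej=(1-\nu^2)\dot h(t),\qquad\mathcal Eq=-\lambda\big(W_u\,\mathcal Ej+j(uW_{uu}+vW_{uv})\big).$$

By (21),

$$|q|+|\mathcal Eq|\le\frac{C\varepsilon\nu}{\sqrt{\max\{t,M\}}}.$$

For large $M$ this gives $|\mathcal Eq|\le\varepsilon\nu$, and hence

$$\|\mathcal EJ\|^2=(\mathcal Eq)^2+(\mathcal Ej)^2\le\varepsilon^2\big(\nu^2+(1-\nu^2)^2\big)\le\varepsilon^2 .$$

We have $j_u=\dot h/u$ and $j_v=-v\dot h/\rho^2$. With (21), this shows that $\|J'\|\le C\varepsilon$. Clearly $\|J\|\le C$.

The matrix $A=J-\frac12\mathcal EJ$ has the form in (18). Since $\mathcal Ej\le0$, its entries satisfy

$$h(t)\le A_{22}\le\tfrac34,\qquad A_{21}^2\le\frac{C\varepsilon^2}{\max\{t,M\}}.$$

Either $h(t)\ge1/8$, or else $t\ge e^{1/(8\varepsilon)}$ and $h(t)\ge k$. In both cases (18) applies for small $\varepsilon$.

*The region $u/4\le|v|\le u/2$.* Here $t<4<M$, so $W$ is locally independent of $v$. By (21), the function $Z=\chi(v/u)W$ satisfies

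$$\|Z'\|+u\|Z''\|\le C\varepsilon/\sqrt M .$$

Hence $\|J-\lambda I\|+\|\mathcal EJ\|\le C\varepsilon/\sqrt M$ and $\|J'\|\le C\varepsilon$. We now fix $M$ so large that $\|\mathcal EJ\|\le\varepsilon$ in both regions. The bound $\|A-I\|<1$ is immediate in this region.

The second component of $G$ has a positive $v$-derivative, and it equals $v/\lambda$ for large $|v|$. So $G$ is a diffeomorphism of the plane. Its inverse agrees with $x\mapsto\lambda x$ outside a closed subset of the interior of $Q$.

Define $F=G^{-1}$ on $Q$ and $F=P$ elsewhere. This is a smooth map whose only zero is the origin. By (17), it satisfies (19).

*Step 3: the second iterate.* For $u\ge2M'$ and $|v|\le1$ we have $G(u,v)=(u/\lambda,v/k)$. Consequently

$$F(\xi,\eta)=(\lambda\xi,k\eta)\qquad(\xi\ge8M',\ |\eta|\le1).$$

The choice of $T$ gives $w\ge9M'$, so $x_1$ is interior to this set.

Fix smooth functions $\omega,\omega_0$, supported in $(-1,1)$, with $\omega(0)=\omega'(0)=0$ and $\omega''(0)=\omega_0(0)=1$. For $0<\delta<1$, add to the second component of $F$ the function

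$$\psi(\xi,\eta)=-\frac{2\varepsilon^3}w\,\delta^2\,\omega\Big(\frac{\xi-w}\delta\Big)\,\omega_0(\eta).$$

Keep $\varepsilon$ fixed and let $\delta\to0$. Then $\psi$ and its derivatives of order at most two tend uniformly to zero, except for $\psi_{\xi\xi}$. That derivative satisfies $w|\psi_{\xi\xi}|\le C\varepsilon^3$. On the support of $\psi$ we therefore have

$$F'=\operatorname{diag}(\lambda,k)+o(1),\qquad N(x)=-x+o(1).$$

The first row of $A$ is still $(\lambda,0)$, while

$$A_{21}=-\tfrac12w\psi_{\xi\xi}+o(1),\qquad A_{22}=k+o(1).$$

For small $\varepsilon$ we have $C\varepsilon^3<c$ and $C\varepsilon^6<k/8$. By (18), all of (19) persists once $\delta$ is small enough. The first component of $F$ is unchanged and positive on the support, so no zero is created.

At $x_1$ we have exactly

$$F(x_1)=(\lambda w,0),\qquad A(x_1)=\begin{pmatrix}\lambda&0\\\varepsilon^3&k\end{pmatrix}.$$

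Thus (2) sends $x_1$ to $x_2=(0,w/\varepsilon^2)$.

*Step 4: closing the cycle.* We return to the original coordinates. There $x_2=\|x_2\|(1,-1)/\sqrt2$, and $\|x_2\|\ge T/(\sqrt2\,\varepsilon)$. On $U(x_2,\|x_2\|/2)$ we have $x^1\ge8T$ and $x^2<0$. Hence, on this ball,

$$F(x)=(x^1-\zeta,\;\lambda x^2).$$

Fix a smooth function $\omega_1$ on the plane that is supported in $U(0,1/2)$ and equals $1$ near $0$. Add to the second component of $F$ the function

$$-\lambda\zeta\;\omega_1\Big(\frac{x-x_2}{\|x_2\|}\Big).$$

Since $|\zeta|\le\varepsilon^2\|x_2\|$, its first derivative is at most $C\varepsilon^2$ and its second derivative is at most $C\varepsilon^2/\|x_2\|$. On its support, $\|N(x)\|\le C\|x_2\|$. It follows that

$$\|F'-A\|\le C\varepsilon^2,\qquad\|A-\operatorname{diag}(1,\lambda)\|\le C\varepsilon^2$$

there, so (19) persists. Again the first component is positive on the support, and no zero is created.

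Near $x_2$ we now have $F(x)=\operatorname{diag}(1,\lambda)(x-x_1)$. Iteration (2) therefore maps a neighbourhood of $x_2$ to $x_1$.

*Step 5: the constants.* No modification has touched $U(x_0,8T)$, where $F(x)=x-x_1$. Thus $A_0=I$, $F''(x_0)=0$ and $\|F(x_0)\|=d$. Every point of this ball is sent to $x_1$, and $8T>d/3$. This proves (iii).

Assertion (ii), condition (3), and condition (5) with $K=C\varepsilon$ follow from (19). Since $F''$ vanishes on $U(x_0,8T)$, condition (4) holds with $b=0$ and $a=K/(8T)$. Finally,

$$Kd=16\sqrt2\,KT,\qquad ad^2=64KT,\qquad KT=40CMS .$$

Both products are at most an absolute constant times $\Theta(c)$, which proves (i). ∎

**Remark 3.** The substitution $F(x)\mapsto\mu F(x/\mu)$, with $\mu>0$, preserves $c$, $Kd$ and $ad^2$. Hence, for $c\le c_0$, every triple $(a,b,d)$ with $ad^2\ge C_0\Theta(c)$ admits a counterexample to convergence. The map of Theorem 5 also satisfies

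$$\|A(x)-A_0\|<1,\qquad\|A(x)-A_0\|\le c+\tfrac12a\|x-x_0\|^2=1+p'(\|x-x_0\|)$$

at every point. Keeping the restrictions that Theorem 1 places on $A(x)$ would therefore not allow a threshold of larger order.

**Remark 4.** At $c=1/5$, the exact solvability threshold $\Phi(c)=8/25$ equals the Kantorovich-type value $(1-c)^2/2$. The exponential gain appears as $c$ decreases below $1/5$. For convergence we have found the order of the threshold as $c\to0$. We have not determined its best numerical factor, and we have not computed $c_0$ or $C_0$.
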